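# Testing for Treatment Effect Heterogeneity without Independent Censoring: Parametric Rates for Distributions, Subpolynomial Rates for Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaplan–Meier tests for treatment effect heterogeneity assume that durations are independent of censoring times, and that the probability of observing a spell of given length does not depend on covariates. This article studies which tests can dispense with independence when treatment is unconfounded. For the null of zero conditional distribution effect, we construct a uniformly asymptotically valid test. It requires that the ratio of the two arms' observation probabilities depend on duration alone, with controlled variation. The propensity score may be known, or estimated if it has smoothness above $k/2$ in $k$ regularly distributed covariates. Under positivity, support and completeness conditions, the test is consistent and detects $n^{-1/2}$-alternatives in every square-integrable direction. No such extension exists for the nulls of zero or homogeneous restricted average effect, even where these effects remain identified. In Cox models with bounded risk scores and mild regularity at time zero, no valid test of these nulls detects a hazard ratio of $1+\exp(-c\sqrt{\log n})$ once $c$ exceeds an explicit constant involving an elliptic integral. The constant is sharp in a randomized exponential regression design.

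***Keywords:*** Dependent censoring; duration data; minimax testing; rational interpolation; shadow variable.

## 1 Introduction

A program that leaves the overall distribution of unemployment spells unchanged may still shorten them for some workers and lengthen them for others. Sant'Anna (2021) developed tests for such heterogeneity with right-censored durations. His null hypotheses are that the conditional distribution effect is zero, that the conditional restricted average effect is zero, and that the latter is constant. His tests have power against alternatives at distance $n^{-1/2}$.

Those tests use Kaplan–Meier integrals, and so inherit two conditions from Stute (1993). The first is that durations and censoring times are independent within treatment arms. The second is an exclusion restriction: given the length of a spell, covariates do not predict whether it is censored. Independence is hard to defend when people who foresee a long spell leave the study. Sant'Anna's concluding section lists weaker censoring assumptions among the directions for further work.

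In this article, we ask how much of his theory can be kept without independence. The answer depends on the hypothesis.

For the distributional null, independence can be removed and the exclusion restriction weakened. Censoring may depend on both the duration and the covariates. Our restriction is that the *ratio* of the observation probabilities in the two arms be a sufficiently regular function of the duration alone. We give a test with uniform asymptotic size control in this model. Under positivity, support and completeness conditions, it is consistent and retains power at the rate $n^{-1/2}$. It needs no tail integrability condition and no smoothness of the outcome distribution. The smoothness required of the propensity score falls from $13k$ derivatives to any order above $k/2$.

For the two average-effect nulls, we prove that a similar improvement is impossible. We keep the exclusion restriction, a known propensity score, and observation probabilities bounded away from zero. Consider a Cox model with risk scores in $[a,b]$, baseline cumulative hazard $\Lambda$, and mild regularity at time zero. Let $\bar\tau$ be the horizon of the restricted average. No valid test has power above its level against the hazard ratio $1+\exp(-c\sqrt{\log n})$ if

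$$
c>c_*=\left(\frac{2b\,\Lambda(\bar\tau)}{\mathbf K(a/b)}\right)^{1/2},\qquad
\mathbf K(z)=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-z^2t^2)}}. \tag{1.1}
$$

In particular, no polynomial rate is attainable. In a randomized exponential regression design, a single test detects this hazard ratio for every $c<c_*$.

The arguments have three ingredients. First, we pair uncensored spells of adjacent lengths, so that the unknown observation probabilities nearly cancel. Second, we show that altering the unobserved durations of early dropouts can offset an average effect while barely changing the law of the data. Third, the smallest such alteration solves an extrapolation problem for Laplace transforms, which we bound from both sides by rational interpolation.

The closest work concerns nonignorable missing data. D'Haultfœuille (2010) showed that an exclusion restriction of this kind identifies the outcome distribution under completeness; the excluded covariate is now called a shadow variable. Li, Miao and Tchetgen Tchetgen (2023), following Severini and Tripathi (2012), give a range condition that is necessary for root-$n$ estimation of a mean. Our Theorem 4 uses their idea in a testing problem. Theorem 5 goes further and determines the detection boundary. Breunig and Johannes (2016) obtain minimax rates for functionals in instrumental regression under link conditions on the operator, which we do not impose. Bücker (2026) studies shadow variables whose relevance vanishes, whereas relevance is fixed here.

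Recent tests of the distributional null include Jain and Luedtke (2026) and, with censoring, *Assumption-lean omnibus tests* (2026). These estimate a contrast between potential outcome distributions, which need not be identified in our model. Eliminating a selection mechanism by conditioning goes back at least to Liang and Qin (2000) and Tang, Little and Raghunathan (2003), who use parametric outcome models. Didelez, Kreiner and Keiding (2010) point out that a causal null can remain testable under outcome-dependent sampling. We also borrow the comparison of neighboring observations (Yatchew, 1997; Kim et al., 2022) and the use of two pilot samples (Newey and Robins, 2018). We are not aware of an earlier test with the guarantees of Theorems 1–3 under dependent censoring, or of an earlier derivation of (1.1).

Section 2 introduces the model and the distributional test, and Section 3 gives its asymptotic theory. Section 4 contains the bounds for average effects. Section 5 concludes. Technical assumptions and proofs are in the appendices.

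**Notation.** Inequalities between vectors hold coordinatewise. The norm $\|f\|_{BV}$ is the supremum norm plus the total variation, so that $\|ff'\|_{BV}\le\|f\|_{BV}\|f'\|_{BV}$. The Laplace transform is $\mathcal Lf(z)=\int_0^\infty f(u)e^{-zu}du$. The letter $C$ without an argument denotes a constant that may change between occurrences. We abbreviate data generating process to DGP, and fix a level $\alpha\in(0,1)$.

## 2 Testing for zero conditional distribution effect with dependent censoring

### 2.1 Statistical framework

Each unit has covariates $X\in\mathbb R^k$, a treatment $T\in\{0,1\}$, potential durations $Y(t)\in[0,\infty)$ and potential censoring times $C(t)\in[0,\infty]$. We observe $n$ independent copies of $(Q,\delta,T,X)$, where

$$Q=\min\{Y(T),C(T)\},\qquad \delta=1\{Y(T)\le C(T)\}.$$

Write $W=(Q,X)$ and $p(x)=\mathbb P(T=1\mid X=x)$. Let $F_t$ be the joint law of $(Y(t),X)$, and let $\tau\le\infty$ be the upper endpoint of the support of $Q$. The first null hypothesis is

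$$H_0:\ \mathbb P(Y(1)\le y\mid X)=\mathbb P(Y(0)\le y\mid X)\ \text{ a.s. for all }y\le\tau .$$

**Assumption 2.1.** $(Y(0),Y(1),C(0),C(1))$ is independent of $T$ given $X$, and $\varepsilon\le p(X)\le1-\varepsilon$ for some $\varepsilon>0$.

Define the observation probabilities

$$g_t(y,x)=\mathbb P\big(Y(t)\le C(t)\mid Y(t)=y,\ X=x\big).$$

Under Assumption 2.1, the censoring conditions of Sant'Anna (2021) read as follows.

- **(I)** $(Y(0),Y(1))$ is independent of $(C(0),C(1))$ given $T$.
- **(E)** $g_t(y,x)=g_t(y)$ for $t=0,1$.

We replace both by the next assumption.

**Assumption 2.2.** There are versions of $g_0,g_1$, a measurable $\beta:[0,\infty)\to[0,1]$ and a constant $V$ such that:

(i) $g_1(y,x)=\beta(y)\{g_0(y,x)+g_1(y,x)\}$;

(ii) for each $\eta\in(0,1)$, there is a Borel set $\mathcal Y_\eta$ with $\mathbb P(\delta=1,Q\notin\mathcal Y_\eta)\le\eta$ over which the total variation of $\beta$ is at most $V\log(e/\eta)$.

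Assumption 2.2 holds with $V=1$ whenever

$$g_t(y,x)=\bar G_t(y)\,g_*(y,x), \tag{2.1}$$

where all factors take values in $[0,1]$ and $\bar G_t$ is nonincreasing. Conditions (I) and (E) give (2.1) with $g_*=1$ and $\bar G_t(y)=\mathbb P(C(t)\ge y\mid T=t)$. A general $g_*$ adds dropout that depends arbitrarily on duration and covariates, through a mechanism common to both arms. The laws $F_t$ are then generally unidentified (Tsiatis, 1975).

Assumption 2.2 also holds under (E) alone if $\|1/g_t\|_{BV}\le V$ for both $t$. Both examples are verified in Appendix B.

### 2.2 Characterization of the null hypothesis

Let $\mu_t=g_tF_t$. The subprobability law of $W$ on $\{\delta=1\}$ is $M=p\mu_1+(1-p)\mu_0$. Put

$$R=\frac{d\mu_1}{d(\mu_0+\mu_1)}.$$

This function is identified, because

$$\mathbb P(T=1\mid\delta=1,W)=\frac{pR}{pR+(1-p)(1-R)}. \tag{2.2}$$

Below, "a function of $y$ alone" is understood up to $M$-null sets. The next assumption is used for power and plays no role in size control.

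**Assumption 2.3.**

(i) $g_0$ and $g_1$ are positive $(F_0+F_1)$-a.e.

(ii) The law of $Y(1)$ is absolutely continuous with respect to that of $Y(0)$.

(iii) If $r(Y(0))$ is integrable and $\mathbb E[r(Y(0))\mid X]=0$, then $r(Y(0))=0$ a.s.

Part (iii) is completeness. By uniqueness of Laplace transforms, it holds in the Cox models of Section 4 when the risk score has no atoms.

**Lemma 1.** *Let Assumptions 2.1 and 2.2(i) hold. Under $H_0$, $R=\beta$ $M$-a.e. Conversely, if Assumption 2.3 holds and $R$ is a function of $y$ alone, then $H_0$ is true.*

The converse can fail when covariates are uninformative or follow-up is short. Part (a) of the next result shows that some loss of this kind is unavoidable. Part (b) considers keeping (I) and dropping (E) instead.

**Proposition 1.** *Let $P$ satisfy Assumption 2.1, with $C(0)=C(1)$ independent of $(Y(0),Y(1),T,X)$ and distributed as $G$. Put $g(y)=G([y,\infty])$. Suppose that $F_1=(1+h)F_0$, where $h(y,x)=0$ for $y\le y_0$ and $|h|\le G([0,y_0])\ne0$. Then there is a DGP $P^*$ satisfying Assumption 2.1, with the same law of the observables and with $Y(1)=Y(0)$, such that:*

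*(a) if $h$ does not depend on $x$ on $\{g>0\}$, then $P^*$ satisfies (E), and it satisfies Assumption 2.2 if $h$ has bounded variation there;*

*(b) if $\mathbb E[h(Y(0),X)\mid Y(0),T]=0$, then $P^*$ satisfies (I).*

Thus, under (I) alone, effects that cancel across subpopulations can be invisible, even with completeness.

### 2.3 Test statistic and critical value

Divide the indices into fixed sets $\mathcal I_0,\mathcal I_1,\mathcal I_2$, each of size at least $\lfloor n/3\rfloor$. On $\mathcal I_1$ and $\mathcal I_2$, estimate $p$ by the piecewise polynomial regression of Appendix A. These pilot estimators have the form

$$\hat p_d(x)=\sum_{l\in\mathcal I_d}\omega_l(x)T_l,\qquad d=1,2.$$

Sort the uncensored units of $\mathcal I_0$ by $Q$, breaking ties by index. Pair the first with the second, the third with the fourth, and so on. Sums over $(i,j)$ run over these pairs. Define

$$D_{ij}(u,u')=T_i(1-T_j)(1-u)u'-(1-T_i)T_j\,u(1-u').$$

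By (2.2), two uncensored units satisfy

$$\mathbb E\big[D_{ij}(p(X_i),p(X_j))\mid W_i,W_j\big]=\chi(W_i)\chi(W_j)\{R(W_i)-R(W_j)\}, \tag{2.3}$$

where $\chi=p(1-p)/\{pR+(1-p)(1-R)\}\in[\varepsilon,1]$. Under $H_0$, the last factor in (2.3) is an increment of $\beta$ between adjacent durations.

Fix a probability measure $\nu$ with a positive density on $\mathbb R^{1+k}$, and let $\|\cdot\|$ be the norm of $\mathbb H=L^2(\nu)$. Put $\phi_w=1\{w\le\cdot\}\in\mathbb H$ and $\Delta_{ij}=\phi_{W_i}-\phi_{W_j}$. Our Cramér–von Mises statistic is $\|\hat S_n\|$, where

$$\hat S_n=n^{-1/2}\sum_{(i,j)}\hat\xi_{ij},\qquad \hat\xi_{ij}=D_{ij}\big(\hat p_1(X_i),\hat p_2(X_j)\big)\Delta_{ij}.$$

To account for the pilots, define for $l\in\mathcal I_1$

$$\hat\xi_l=\{T_l-\hat p_1(X_l)\}\sum_{(i,j)}\omega_l(X_i)\,\partial_1D_{ij}\big(\hat p_1(X_i),\hat p_2(X_j)\big)\Delta_{ij}.$$

For $l\in\mathcal I_2$, use $\hat p_2(X_l)$, $\omega_l(X_j)$ and $\partial_2D_{ij}$ instead.

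**Algorithm 1.**

1. Multiply each $\hat\xi_{ij}$ and each $\hat\xi_l$ by its own independent standard normal variable. Let $S_n^*$ be $n^{-1/2}$ times the sum of these products.
2. Let $\hat c_n$ be the $(1-\alpha)$-quantile of $\|S_n^*\|$ given the data.
3. Reject $H_0$ if $\|\hat S_n\|>\hat c_n+1/\log n$.

The term $1/\log n$ protects against degenerate covariances.

**Remark 1.** If $p$ is known, put all units in $\mathcal I_0$, set $\hat p_d=p$ and omit the $\hat\xi_l$. All results of Section 3 then hold without Appendix A, for any distribution of $X$.

## 3 Asymptotic theory

Throughout this section, the pilots are constructed as in Assumption A.2.

### 3.1 Asymptotic linear representation

Let $\mathcal F$ be generated by all the $X_i$ and by $(\delta_i,\delta_iQ_i)_{i\in\mathcal I_0}$. When arguments are omitted, $D_{ij}$ and its derivatives are evaluated at $(p(X_i),p(X_j))$. Define

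$$
\begin{aligned}
I_n&=n^{-1/2}\sum_{(i,j)}\chi(W_i)\chi(W_j)\{R(W_i)-R(W_j)\}\Delta_{ij},\\
\xi_{ij}&=\{D_{ij}-\mathbb E[D_{ij}\mid\mathcal F]\}\Delta_{ij},\qquad
\xi_l=\{T_l-p(X_l)\}\,\mathbb E[K_l\mid\mathcal F].
\end{aligned}
$$

Here $K_l=\sum_{(i,j)}\omega_l(X_i)\partial_1D_{ij}\Delta_{ij}$ for $l\in\mathcal I_1$, with the analogous definition on $\mathcal I_2$. We write $\sum\xi$ for the sum over all pairs and pilot units. Given $\mathcal F$, its terms are independent and centered.

**Lemma 2.** *There is $\gamma>0$ such that, uniformly over DGPs satisfying Assumptions 2.1 and A.1 with fixed constants,*

$$\hat S_n=I_n+n^{-1/2}\sum\xi+O_{\mathbb P}(n^{-\gamma}).$$

### 3.2 Size under the null

**Theorem 1.** *Let $\mathcal P_0$ consist of all DGPs satisfying $H_0$ and Assumptions 2.1, 2.2 and A.1 with fixed constants. Then*

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_0}P(\text{Algorithm 1 rejects})\le\alpha .$$

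Durations may be discrete, continuous or mixed. Since (2.1) gives $V=1$, the result is uniform over all censoring laws allowed by (I) and (E), however heavy the censoring.

### 3.3 Power against fixed and local alternatives

**Theorem 2.** *Fix a DGP satisfying Assumptions 2.1 and A.1. If $R$ is not a function of $y$ alone, the rejection probability tends to one. Under Assumptions 2.2(i) and 2.3, this covers every violation of $H_0$.*

For local alternatives, fix $P\in\mathcal P_0$. Let $P_n$ satisfy Assumption 2.1 and have the same law of $(X,T)$ and the same $F_0,g_0,g_1$ as $P$, with

$$F_{1,n}=\ell_nF_1,\qquad (\ell_n-1)/\rho_n\to h\ \text{ in }L^2(F_1),\qquad \rho_n\downarrow0. \tag{3.1}$$

**Theorem 3.** *Suppose that (3.1) holds and that $\beta(1-\beta)h$ is not a function of $y$ alone.*

1. *If $\rho_n=n^{-1/2}$, then $\liminf_n P_n(\text{reject})>\alpha$.*
2. *If $\sqrt n\rho_n\to\infty$, then $P_n(\text{reject})\to1$.*

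*If $P$ satisfies Assumption 2.3, these conclusions hold for every $h\ne0$.*

## 4 Zero and homogeneous conditional average effects

### 4.1 Hypotheses and design

Fix $\bar\tau\in(0,\infty)$ and put $m(y)=y1\{y\le\bar\tau\}$. The restricted conditional average effect studied by Sant'Anna (2021) is

$$\Upsilon(x)=\mathbb E[m(Y(1))-m(Y(0))\mid X=x].$$

The null $H_0^{cate}$ states that $\Upsilon(X)=0$ a.s. The null $H_0^{hom}$ states that $\Upsilon(X)$ is a.s. constant.

Fix the law of $(X,T)$ and treat it as known. Let $\mathcal S(V)$ contain the DGPs with this law that satisfy Assumption 2.1, condition (E), and $\|1/g_t\|_{BV}\le V$ for $t=0,1$. This model is smaller than that of Section 2, which strengthens a lower bound.

Call a sequence of tests *valid* for a null if its supremum rejection probability over that null in $\mathcal S(V)$ has limit superior at most $\alpha$. Algorithm 1, in the form of Remark 1, is valid for $H_0$. Any test valid for $H_0^{hom}$ is valid for $H_0^{cate}$. We therefore state the lower bounds for $H_0^{cate}$ and the upper bound for $H_0^{hom}$; each then applies to both.

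Our alternatives have independent censoring and a Cox model in the control arm.

**Assumption 4.1.** Assumption 2.1 holds, and:

(i) $\mathbb P(Y(0)>y\mid X)=\exp\{-\lambda(X)\Lambda(y)\}$, where $\lambda(X)\in[a,b]$, $0<a<b$, and $\Lambda$ is an increasing bijection of $[0,\infty)$;

(ii) $C(0)=C(1)$ is independent of $(Y(0),Y(1),T,X)$ with law $G$, and $g(y)=G([y,\infty])$ satisfies $\|1/g\|_{BV}<V$;

(iii) for some $A\ge1$ and all small $y>0$, $\Lambda(y)\le y^{1/A}$ and $G([0,y])\ge y^A$.

The objects $\lambda,\Lambda,G$ do not vary with $n$. The norm bound in (ii) holds for large $V$ if a positive fraction of units is never censored. Part (iii) covers every Weibull baseline, with any censoring density bounded below near zero. All DGPs in Assumption 4.1 satisfy both (I) and (E).

### 4.2 Loss of power at the parametric rate

**Theorem 4.** *Let $P_n$ satisfy Assumption 4.1, and suppose that $F_{1,n}(\cdot\mid x)\to F_0(\cdot\mid x)$ in total variation, uniformly in $x$. Suppose also that $\sqrt n\,\Upsilon_n(x)\to h(\lambda(x))$ uniformly, for some continuous $h$ on $[a,b]$. Then every test valid for $H_0^{cate}$ satisfies $\limsup_n P_n(\text{reject})\le\alpha$.*

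If $X$ ranges over a compact interval and $\lambda$ is continuous and strictly monotone, this covers every continuous direction of departure.

### 4.3 The detection boundary

Let $P_\theta$ satisfy Assumption 4.1 with hazard ratio $\theta$, that is,

$$\mathbb P(Y(1)>y\mid X)=\exp\{-\theta\lambda(X)\Lambda(y)\}.$$

**Theorem 5.** *Let Assumption 4.1 hold, and let $c_*$ be given by (1.1).*

1. *If $1\le\theta_n\le1+\exp(-c\sqrt{\log n})$ for some $c>c_*$, then every test valid for $H_0^{cate}$ satisfies $\limsup_nP_{\theta_n}(\text{reject})\le\alpha$.*
2. *Suppose that $X$ is uniform on $[a,b]$, $\lambda(x)=x$, $\Lambda(y)=y$ and $p=1/2$. There is a test whose size for $H_0^{hom}$ in $\mathcal S(V)$ tends to zero and such that $P_{\theta_n}(\text{reject})\to1$ whenever $1+\exp(-c\sqrt{\log n})\le\theta_n\le2$ for some $c<c_*$.*

For comparison, take $\theta_n=1+n^{-\gamma}$ with $0<\gamma<1/2$, and let $\lambda(X)$ be nondegenerate. Then (3.1) holds with $h=1-\lambda(x)\Lambda(y)$ and $\beta=1/2$. Algorithm 1 detects the distribution effect with probability tending to one. On the same data, no valid test of either average-effect null has asymptotic power above $\alpha$.

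**Remark 2.** The lower bounds hold even where the effect is identified. Suppose that a member of $\mathcal S(V)$ with observation probabilities $g_t'$ generates the same observables as $P_\theta$. Then $\mathbb E_\theta[(g/g_t')(Y(t))\mid X]=1$. If $\lambda(X)$ has no atoms, completeness gives $g_t'=g$ almost everywhere, so $F_0$ and $F_1$ are identified. This is the argument of D'Haultfœuille (2010).

**Remark 3.** The null DGPs used in the lower bounds are close to having independent censoring. Their law of $(Y(1),C(1),X)$ has a density, relative to the alternative, that tends uniformly to one. They also have $C(t)$ independent of $X$ given $Y(t)$, which is stronger than (E).

## 5 Conclusion and further work

Independent censoring plays different roles in the tests of Sant'Anna (2021). Under Assumptions 2.2 and 2.3, it is unnecessary for detecting distribution effects at the parametric rate. For restricted average effects, removing it can eliminate every polynomial rate, even where the effect stays identified.

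Several questions remain. We have matched the constant $c_*$ only in the exponential design, and the test that does so is a theoretical construction. Theorems 2 and 3 concern fixed alternatives and fixed directions, and do not assert uniform power. We have not examined finite-sample performance. Finally, noncompliance introduces a separate observation probability for each combination of treatment and instrument, and our pairing argument does not cover that case.

## Appendix A: Technical assumptions

**Assumption A.1.** $X$ is supported on $[0,1]^k$ with a density between $1/\bar C$ and $\bar C$. The Hölder norm of $p$ of order $s$ is at most $\bar C$, where $s>k/2$.

**Assumption A.2.** Fix $v\in(k/(2s),1)$ and divide $[0,1]^k$ into $\lceil n^{v/k}\rceil^k$ equal cubes. On each cube, $\hat p_d$ is the least squares fit of $T$ on polynomials in $X$ of degree at most $\lceil s\rceil-1$, computed from $\mathcal I_d$. It is set to zero if the design is singular.

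## Appendix B: Proofs for Sections 2 and 3

### B.1 The censoring model

**The two examples.** Under (2.1), put $\bar G=\bar G_0+\bar G_1$, $\beta=\bar G_1/\bar G$ with $0/0=0$, and $\mathcal Y_\eta=\{\bar G\ge\eta\}$. Outside $\mathcal Y_\eta$ we have $g_t<\eta$. For $y<y'$ in $\mathcal Y_\eta$, monotonicity gives

$$|\beta(y)-\beta(y')|\le\frac{\bar G(y)-\bar G(y')}{\bar G(y)}\le\log\frac{\bar G(y)}{\bar G(y')}.$$

The variation is therefore at most $\log(2/\eta)$.

In the second example, $\beta=g_0^{-1}/(g_0^{-1}+g_1^{-1})$. Its partial derivatives with respect to $g_t^{-1}\ge1$ are bounded by $1/2$, so its variation is at most $V$.

**Proof of Lemma 1.** Both $\mu_t$ are concentrated on $\{y\le\tau\}$, where $H_0$ gives $F_1=F_0$. Hence $\mu_1=\beta(\mu_0+\mu_1)$.

For the converse, Assumption 2.3(i) makes $M$ equivalent to $F_0+F_1$ and gives $0<\beta<1$. With $f=dF_1/d(F_0+F_1)$,

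$$R=\frac{\beta f}{\beta f+(1-\beta)(1-f)}.$$

This is strictly increasing in $f$, so $f$ is a function of $y$ alone. The set $\{f=1\}$ is null for $Y(0)$, and hence for $Y(1)$. Thus $F_1=r(y)F_0$ with $r=f/(1-f)$. The two laws have the same $X$-marginal, so $\mathbb E[r(Y(0))\mid X]=1$. Completeness gives $r=1$. ∎

**Proof of Proposition 1.** Write $G_0=G([0,y_0])$ and keep the law of $(X,T)$. Independently of $T$ given $X$, draw $Y(0)=Y(1)$ from $F_0(\cdot\mid X)$, and then draw $C(1)$ from

$$\big[1+h(y,x)-h(y,x)1\{c\le y_0\}/G_0\big]G(dc).$$

This is a probability law because $|h|\le G_0$. Draw $C(0)$ independently from $G$.

The conditional laws of $(Y(1),C(1))$ under $P$ and $P^*$ differ by

$$h(y,x)1\{c\le y_0\}G_0^{-1}F_0(dy\mid x)G(dc).$$

This signed measure is concentrated on $\{c\le y_0<y\}$, where $y$ is unobserved. Since $\int h(y,x)F_0(dy\mid x)=0$, the laws of the observables coincide.

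Under $P^*$ we have $g_0=g$ and $g_1=(1+h)g$. This proves (a), with $\beta=(1+h)/(2+h)$ on $\{g>0\}$. In case (b), the law of $(C(0),C(1))$ given $(Y(0),T)$ is $G\otimes G$, which proves (I). ∎

### B.2 Proof of Lemma 2

Bernstein's inequality and a union bound give an event in $\mathcal F$, of probability tending uniformly to one, with two properties. Every cube contains at most $Cn^{1-v}$ observations. In every cube, both pilot Gram matrices of rescaled monomials have smallest eigenvalue at least $n^{1-v}/C$.

We work on this event for the rest of Appendix B. The weight $\omega_l(x)$ vanishes unless $x$ and $X_l$ share a cube, and

$$|\omega_l(x)|\le Cn^{v-1},\qquad\sum_l|\omega_l(x)|\le C,\qquad\sum_{i\in\mathcal I_0}|\omega_l(X_i)|\le C. \tag{B.1}$$

In particular, the $\hat p_d$, $\xi$ and $\hat\xi$ are uniformly bounded. Least squares reproduces polynomials, so

$$\hat p_d=p+e_d+O(n^{-vs/k}),\qquad e_d(x)=\sum_{l\in\mathcal I_d}\omega_l(x)\{T_l-p(X_l)\}.$$

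Dropping the bias changes $\hat S_n$ by $O(n^{1/2-vs/k})$. After it is dropped, the pair score equals exactly

$$D_{ij}+\partial_1D_{ij}\,e_1(X_i)+\partial_2D_{ij}\,e_2(X_j)+(T_j-T_i)e_1(X_i)e_2(X_j).$$

By (2.3), the first term contributes $I_n+n^{-1/2}\sum\xi_{ij}$.

The two linear terms contribute $n^{-1/2}\sum_l\{T_l-p(X_l)\}K_l$. Conditional independence of the pairs and (B.1) give

$$\mathbb E\big[\|K_l-\mathbb E[K_l\mid\mathcal F]\|^2\mid\mathcal F\big]\le Cn^{v-1}.$$

Given $\mathcal F$, the pilot residuals are centered, mutually independent, and independent of the $K_l$. Replacing each $K_l$ by its conditional mean therefore has mean square error at most $Cn^{v-1}$.

The last term contributes

$$n^{-1/2}\sum_{l\in\mathcal I_1,\,l'\in\mathcal I_2}\{T_l-p(X_l)\}\{T_{l'}-p(X_{l'})\}K_{ll'},$$

where $K_{ll'}=\sum_{(i,j)}\omega_l(X_i)\omega_{l'}(X_j)(T_j-T_i)\Delta_{ij}$. By (B.1), $\max\|K_{ll'}\|\le Cn^{v-1}$ and $\sum\|K_{ll'}\|\le Cn$. The summands are orthogonal, so the mean square is again at most $Cn^{v-1}$.

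The remainder thus has conditional mean square at most $Cn^{-2\gamma}$, where $\gamma=\min\{(1-v)/2,\ vs/k-1/2\}$. ∎

### B.3 Proof of Theorem 1

Put $\Omega_n=n^{-1/2}\sum_{(i,j)}|R(W_i)-R(W_j)|$, so that $\|I_n\|\le\Omega_n$. Each $\hat p_d(X_i)-p(X_i)$ has conditional mean square at most $Cn^{-2\gamma}$. Together with (2.3), (B.1) and the variance bound for $K_l$, this gives

$$\mathbb E\Big[n^{-1}\sum\|\hat\xi-\xi\|^2\,\Big|\,\mathcal F\Big]\le Cn^{-2\gamma}+Cn^{-1/2}\Omega_n. \tag{B.2}$$

Given $\mathcal F$, let $\mathbb G_n$ be centered Gaussian with covariance $\Sigma_n=n^{-1}\sum\mathbb E[\xi\otimes\xi\mid\mathcal F]$. Set $\eta=1/(4\log n)$. Choose a smooth nondecreasing $\vartheta$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. For $q\ge0$, put $\Phi_q(z)=\vartheta((\|z\|-q)/\eta)$. Then

$$1\{\|z\|>q+\eta\}\le\Phi_q(z)\le1\{\|z\|>q\},$$

and the derivatives of $\Phi_q$ of order $j\le3$ are bounded by $C\eta^{-j}$.

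Replace the summands $\xi$ one at a time by Gaussian vectors with the same conditional covariance, as in Lindeberg's argument. With the bound proved in B.2, this gives

$$\sup_q\big|\mathbb E[\Phi_q(\hat S_n)-\Phi_q(I_n+\mathbb G_n)\mid\mathcal F]\big|\le C\eta^{-3}n^{-1/2}+C\eta^{-1}n^{-\gamma}\to0. \tag{B.3}$$

For the bootstrap, suppose that $\Omega_n=O_{\mathbb P}(1)$. By (B.2), replacing $\hat\xi$ by $\xi$ in $S_n^*$ changes the bootstrap mean of $\Phi_q$ by $o_{\mathbb P}(1)$, uniformly in $q$. The resulting Gaussian vector has covariance $\Sigma_n'=n^{-1}\sum\xi\otimes\xi$. By Chebyshev's inequality, the trace and the Hilbert–Schmidt norm of $\Sigma_n'-\Sigma_n$ are $O_{\mathbb P}(n^{-1/2})$.

The Hessian of $\Phi_q$ is a linear combination of the identity and a rank-one projection, with coefficients $O(\eta^{-2})$. Gaussian interpolation bounds the effect of replacing $\Sigma_n'$ by $\Sigma_n$ by

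$$\tfrac12\sup_z\big|\operatorname{tr}\{\nabla^2\Phi_q(z)(\Sigma_n'-\Sigma_n)\}\big|=O_{\mathbb P}(\eta^{-2}n^{-1/2}).$$

Let $q_n(u)$ be the conditional $(1-u)$-quantile of $\|\mathbb G_n\|$. It follows that, for some deterministic $\epsilon_n\to0$ and with probability tending to one,

$$q_n(\alpha+\epsilon_n)-\eta\le\hat c_n\le q_n(\alpha-\epsilon_n)+\eta. \tag{B.4}$$

Now take any sequence in $\mathcal P_0$, so that $R=\beta$. The pairs with both durations in $\mathcal Y_{1/n}$ contribute at most $V\log(en)$ to $\sqrt n\,\Omega_n$. The expected number of other pairs is at most one. Hence $\Omega_n=O_{\mathbb P}(n^{-1/2}\log n)=o_{\mathbb P}(\eta)$.

On (B.4), rejection implies $\|\hat S_n\|>q_n(\alpha+\epsilon_n)+3\eta$. By (B.3), this event has probability at most $\alpha+o(1)$. The sequence was arbitrary, which proves uniformity. ∎

### B.4 Proofs of Theorems 2 and 3

Let $n_0=|\mathcal I_0|$. A bar denotes conditional expectation given $y$ under $M$.

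**Lemma B.1.** *Consider DGPs whose measures $M_n$ converge to $M$ in total variation. For bounded measurable $f$ and $f'$,*

$$\frac2{n_0}\sum_{(i,j)}f(W_i)f'(W_j)\to\int\bar f\,\bar f'\,dM\quad\text{in probability}.$$

*Proof.* Given $(\delta_i,\delta_iQ_i)_{i\in\mathcal I_0}$, the pairing is fixed and the summands are independent. By Chebyshev's inequality, we may replace $f$ and $f'$ by their conditional means under $M_n$.

Each unit belongs to at most one pair. Changing a factor therefore changes the left side, in mean, by at most a constant times the $L^1(M_n)$ norm of the change. The $L^1(M_n)$ distance between $\bar f$ and the conditional mean of $f$ under $M_n$ is

$$\sup_{|\psi|\le1}\int\psi(y)(f-\bar f)\,d(M_n-M)\to0.$$

So we may use $\bar f$ and $\bar f'$, and approximate them in $L^1(M)$ by step functions with the same bounds. For step functions, all but a bounded number of pairs have both members in the same step. The claim is then the law of large numbers. ∎

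For $f\in L^1(M)$, define

$$\Psi_f=\int\chi\,(\bar\chi f-\overline{\chi f})\,\phi_w\,M(dw)\in\mathbb H .$$

The map $f\mapsto\Psi_f$ is continuous. Moreover, $\Psi_f$ is the distribution function of a finite signed measure, so it vanishes in $\mathbb H$ only if that measure is zero. This happens exactly when $f$ is a function of $y$ alone.

For bounded $f$ and $z\in\mathbb H$, expanding the product and applying Lemma B.1 gives

$$\frac1{n_0}\sum_{(i,j)}\chi(W_i)\chi(W_j)\{f(W_i)-f(W_j)\}\langle\Delta_{ij},z\rangle\to\langle\Psi_f,z\rangle. \tag{B.5}$$

**Proof of Theorem 2.** Take $f=R$ and $z=\Psi_R\ne0$ in (B.5). Then $\|I_n\|\to\infty$ in probability. Both $n^{-1/2}\sum\xi$ and $\hat c_n$ are $O_{\mathbb P}(1)$, because the $\xi$ and $\hat\xi$ are bounded. Lemma 2 gives consistency, and Lemma 1 gives the last assertion. ∎

**Proof of Theorem 3.** Under $P_n$, we have $M_n\le(1+|\ell_n-1|)M$ and $M_n\to M$ in total variation. Also $M\le F_1$, and

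$$R_n-\beta=\frac{\beta(1-\beta)}{\beta\ell_n+1-\beta}(\ell_n-1),$$

with $0/0=0$. The fraction is at most one and converges in measure to $\beta(1-\beta)$. Hence $f_n=(R_n-\beta)/\rho_n$ converges in $L^2(M)$ to $f=\beta(1-\beta)h$.

By Cauchy–Schwarz, $M_n(y\notin\mathcal Y_{1/n})\le n^{-1}+C\rho_nn^{-1/2}$. The increments of $\beta$ therefore contribute $o_{\mathbb P}(1)$ to both $I_n$ and $\Omega_n$.

In the remaining part of $I_n$, replace $f_n$ by a bounded $L^2(M)$ approximation of $f$. The bound on $M_n$ and Cauchy–Schwarz make the $L^1(M_n)$ error arbitrarily small. Next replace $\chi_n$ by its limit in measure $\chi$. Then (B.5) gives, whenever $\sqrt n\rho_n\ge1$,

$$\frac{n}{n_0}\,\frac{\langle I_n,\Psi_f\rangle}{\sqrt n\rho_n}\to\|\Psi_f\|^2>0 .$$

Part 2 follows as in Theorem 2.

Let $\rho_n=n^{-1/2}$. Then

$$\Omega_n\le n^{-1}\sum_i\delta_i|f_n(W_i)|+o_{\mathbb P}(1).$$

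The same bounded approximation shows that $\Omega_n\le C$ with probability tending to one. In particular, (B.4) applies. By (B.3), the power is at least

$$\mathbb P\big(\|I_n+\mathbb G_n\|>q_n(\alpha-\epsilon_n)+6\eta\big)-o(1). \tag{B.6}$$

The map $w\mapsto\phi_w$ is continuous on $[-\infty,\infty]^{1+k}$. The closed absolutely convex hull $\mathcal K$ of its image is therefore compact. By (B.1), every $\xi$ lies in $C\mathcal K$, so $\Sigma_n$ lies in a fixed set that is compact in trace norm. Also $I_n\in2\Omega_n\mathcal K$. Thus, with probability tending to one, $(I_n,\Sigma_n)$ lies in a fixed compact set of pairs $(I,\Sigma)$ with $I\ne0$.

For each such pair, let $\mathbb G\sim N(0,\Sigma)$ and let $q$ be the $(1-\alpha)$-quantile of $\|\mathbb G\|$. We claim that

$$\mathbb P(\|I+\mathbb G\|>q)>\alpha. \tag{B.7}$$

This is clear if $\Sigma=0$. Otherwise, the distribution function of $\|\mathbb G\|$ is continuous and strictly increasing on $[0,\infty)$. Diagonalize $\Sigma$ and choose a coordinate in which $I$ is nonzero. Removing the shift from the other coordinates cannot raise the probability in (B.7) (Anderson, 1955).

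Removing the shift from the chosen coordinate then lowers the probability strictly. If that coordinate has positive variance, this holds because a shifted normal law gives strictly less mass to every symmetric interval. If it has zero variance, it follows from the strict monotonicity just noted. This proves (B.7).

Along any convergent sequence in the compact set, the Gaussian laws converge weakly and their quantiles converge. Apply the portmanteau theorem to a subsequence of pairs that nearly minimize the conditional probability in (B.6). By (B.7), its limit inferior exceeds $\alpha$. This proves part 1.

Finally, $\int h(y,x)F_1(dy\mid x)=0$ because the law of $X$ is fixed. Under Assumption 2.3 we have $F_1=F_0$ and $0<\beta<1$, and $M$ is equivalent to $F_0$. If $f$ is a function of $y$ alone, then so is $h$, and completeness forces $h=0$. ∎

## Appendix C: Proofs for Section 4

### C.1 Hiding an average effect

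**Lemma C.1.** *Let $P_n$ satisfy Assumption 4.1, with $F_{1,n}(\cdot\mid x)\to F_0(\cdot\mid x)$ in total variation uniformly in $x$. Let $y_n\in(0,\bar\tau]$ and $G_n=G([0,y_n])$. Suppose that $r_n$ vanishes on $[0,y_n]$, that $\|r_n\|_{BV}=o(G_n)$, and that, uniformly in $x$,*

$$\Big|\int r_n\,dF_{1,n}(\cdot\mid x)\Big|+\Big|\Upsilon_n(x)+\int m\,r_n\,dF_{1,n}(\cdot\mid x)\Big|=o(G_nn^{-1/2}). \tag{C.1}$$

*Then every test valid for $H_0^{cate}$ satisfies $\limsup_nP_n(\text{reject})\le\alpha$.*

*Proof.* The Gram matrix of $(1,m)$ under $(1+r_n)F_{1,n}(\cdot\mid x)$ converges uniformly to the Gram matrix under $F_0(\cdot\mid x)$. The latter has determinant $\operatorname{Var}(m(Y(0))\mid X=x)$, which is a positive continuous function of $\lambda(x)\in[a,b]$.

By (C.1), we can therefore choose $e_n(y,x)=e_{n0}(x)+e_{n1}(x)m(y)$, with $\|e_n\|_\infty=o(n^{-1/2})$, such that

$$F_n^*(dy\mid x)=(1+e_n)(1+r_n)F_{1,n}(dy\mid x)$$

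has mass one and $\int m\,dF_n^*(\cdot\mid x)=\int m\,dF_0(\cdot\mid x)$.

Define $P_n^*$ by keeping $(X,T)$ and the control arm. Independently of $T$ given $X$, draw $Y(1)$ from $F_n^*(\cdot\mid X)$. Given $Y(1)=y$, draw $C(1)$ from

$$\frac{1+r_n(y)1\{c\le y_n\}/G_n}{1+r_n(y)}\,G(dc).$$

For large $n$ these are probability laws. The treated observation probability is $g/(1+r_n)$, whose reciprocal has $BV$ norm at most $\|1/g\|_{BV}(1+o(1))$. So, for large $n$, $P_n^*$ belongs to $\mathcal S(V)$ and satisfies $H_0^{cate}$ exactly.

For a treated unit, the likelihood ratio of $(Y(1),C(1),X)$ under $P_n^*$ relative to $P_n$ is

$$(1+e_n)\big(1+r_n(Y(1))1\{C(1)\le y_n\}/G_n\big).$$

The term involving $r_n$ is nonzero only if $C(1)\le y_n<Y(1)$. Conditioning on the observables gives the likelihood ratio

$$1+1\{T=1,\delta=0,Q\le y_n\}\frac{\int r_n\,dF_{1,n}(\cdot\mid X)}{G_n\,F_{1,n}((Q,\infty)\mid X)}+O(\|e_n\|_\infty).$$

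For $Q\le\bar\tau$, the survival probability in the denominator is bounded away from zero. The ratio is thus uniformly $1+o(n^{-1/2})$. The $\chi^2$ divergence for one observation is $o(1/n)$, so the total variation distance between the two sample laws tends to zero. ∎

### C.2 Proof of Theorem 4

Fix $y_0\in(0,\bar\tau)$, and let $F^\lambda$ have survival function $e^{-\lambda\Lambda}$. Consider the pairs of functions of $\lambda$

$$\Big(\int r\,dF^\lambda,\ \int m\,r\,dF^\lambda\Big),$$

where $r$ has bounded variation and vanishes on $[0,y_0]$. We show that they are dense among pairs of continuous functions on $[a,b]$.

Suppose that signed measures $(\nu_1,\nu_2)$ annihilate them, and put $\hat\nu_i(u)=\int\lambda e^{-\lambda u}\nu_i(d\lambda)$. Then

$$\hat\nu_1(u)+m(\Lambda^{-1}(u))\,\hat\nu_2(u)=0\quad\text{for a.e. }u>\Lambda(y_0).$$

The entire function $\hat\nu_1$ vanishes for $u>\Lambda(\bar\tau)$, so $\nu_1=0$. Then $\hat\nu_2$ vanishes on $(\Lambda(y_0),\Lambda(\bar\tau))$, so $\nu_2=0$. The Hahn–Banach theorem gives density.

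Choose $r^{(n)}$ whose pairs converge uniformly to $(0,-h)$. By repeating terms, we can arrange that

$$\|r^{(n)}\|_{BV}\Big\{n^{-1/2}+\sup_x\|F_{1,n}(\cdot\mid x)-F_0(\cdot\mid x)\|_{TV}\Big\}\to0 .$$

Lemma C.1 now applies with $r_n=r^{(n)}/\sqrt n$ and $y_n=y_0$. ∎

### C.3 Extrapolation of Laplace transforms

Put $\kappa=b/\mathbf K(a/b)$, so that $c_*=\sqrt{2\kappa\Lambda(\bar\tau)}$. The nodes below discretize the classical equilibrium measure of Zolotarev's problem (see Saff and Totik, 1997). The interpolation formula in Lemma C.3 is also classical (Walsh, 1969). We prove the estimates that we use.

**Lemma C.2.** *For every large $L$, there are distinct $\lambda_1,\dots,\lambda_N\in[a,b]$, with $N\le CL$, such that $B(z)=\prod_j(z-\lambda_j)/(z+\lambda_j)$ satisfies*

$$2\sum_j\lambda_j=\kappa L+O(1),\qquad\sup_{[a,b]}|B|\le L^Ce^{-L},\qquad\min_j|B'(\lambda_j)|\ge L^{-C}e^{-L}.$$

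*Proof.* On $[a,b]$, let

$$\mu_*(dx)=\frac{\kappa\,dx}{\pi\sqrt{(x^2-a^2)(b^2-x^2)}},\qquad f_z(x)=\log\Big|\frac{x+z}{x-z}\Big| .$$

An interval of length $d$ has mass at most $C\sqrt d$. Hence $U(z)=\int f_z\,d\mu_*$ is continuous, with $U(0)=0$. Substituting $t=x^2$ gives

$$\int2x\,d\mu_*=\kappa,\qquad\int\frac{2x}{x^2-z^2}\,\mu_*(dx)=\frac{\kappa}{\sqrt{(a^2-z^2)(b^2-z^2)}}.$$

Away from $\pm[a,b]$, $U$ is locally the real part of a primitive of the last expression. That expression is positive on $(0,a)$ and has purely imaginary boundary values on $(a,b)$. Thus $U$ is constant on $[a,b]$, with value $U(a)=\kappa\mathbf K(a/b)/b=1$.

Define $\lambda_j$ by $L\mu_*([a,\lambda_j])=j$, for $1\le j\le N=\lfloor L\mu_*([a,b])\rfloor$. For continuous $f$ of bounded variation, integration by parts gives

$$\Big|\sum_jf(\lambda_j)-L\int f\,d\mu_*\Big|\le\|f\|_{BV}.$$

Taking $f(x)=2x$ proves the first claim.

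For $\lambda\in[a,b]$, take $f=\min\{f_\lambda,3\log L\}$. This function is nonnegative and unimodal, so $\|f\|_{BV}\le9\log L$. Since $\mu_*(f_\lambda>t)\le Ce^{-t/2}$, the truncation changes the integral by $O(L^{-3/2})$. Therefore

$$\sum_j\min\{f_\lambda(\lambda_j),3\log L\}=L+O(\log L). \tag{C.2}$$

As $-\log|B(\lambda)|=\sum_jf_\lambda(\lambda_j)$, the second claim follows.

The nodes are at least $1/(CL^2)$ apart, so $f_{\lambda_j}(\lambda_i)\le3\log L$ for $i\ne j$. The third claim follows from (C.2) and the identity

$$|B'(\lambda_j)|=\frac1{2\lambda_j}\exp\Big\{-\sum_{i\ne j}f_{\lambda_j}(\lambda_i)\Big\}.\qquad∎$$

**Lemma C.3.** *Let $t$ range over a compact subset of $(0,\infty)$. Let $\Phi$ be entire and real on the real axis, with $|\Phi(z)|\le e^{t|z|}$. For every large $L$, there is a real function $\psi$ on $[0,\infty)$ with*

$$\|\psi\|_{BV}\le L^Ce^{2\sqrt{\kappa tL}},\qquad\sup_{[a,b]}|\Phi-\mathcal L\psi|\le L^Ce^{2\sqrt{\kappa tL}-L}.$$

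*Proof.* Let $B_j$ be the product of the first $j$ factors of $B$, with $B_0=1$, and put $E_j(z)=B_{j-1}(z)/(z+\lambda_j)$. Telescoping the ratios $B_j(\lambda)/B_j(z)$ gives

$$\frac1{z-\lambda}=\sum_{j=1}^N\frac{2\lambda_j}{(z+\lambda_j)B_j(z)}E_j(\lambda)+\frac{B(\lambda)}{B(z)(z-\lambda)}. \tag{C.3}$$

On the circle $|z|=\sqrt{\kappa L/t}$, we have $|\Phi|\le e^{\sqrt{\kappa tL}}$ and

$$-\log|B_j(z)|\le2\sum_i\operatorname{artanh}(\lambda_i/|z|)=\sqrt{\kappa tL}+O(1).$$

Multiply (C.3) by $\Phi(z)/(2\pi i)$ and integrate over this circle. For $\lambda\in[a,b]$, we obtain

$$\Big|\Phi(\lambda)-\sum_jc_jE_j(\lambda)\Big|\le C|B(\lambda)|e^{2\sqrt{\kappa tL}},\qquad|c_j|\le Ce^{2\sqrt{\kappa tL}}.$$

The coefficients $c_j$ are real by conjugate symmetry.

By partial fractions, $E_j=\mathcal L\psi_j$, where $\psi_j$ is a linear combination of decaying exponentials and $\psi_j(0)=1$. Thus $\mathcal L\psi_j'(z)=zE_j(z)-1$. At $z=i\omega$, the function $zE_j(z)$ is a product of $j$ factors. Each has modulus at most one, tends to one at infinity, and has derivative bounded by $C/(1+\omega^2)$.

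Consequently, $\mathcal L\psi_j'(i\omega)$ and its derivative have $L^2$ norms at most $CN$. Plancherel's theorem gives $\|(1+u)\psi_j'\|_2\le CN$, and Cauchy–Schwarz gives $\|\psi_j\|_{BV}\le CN$. Take $\psi=\sum_jc_j\psi_j$ and apply Lemma C.2. ∎

### C.4 Proof of Theorem 5, part 1

Write $\theta=\theta_n$, $\rho=\theta-1$ and $\bar u=\theta\Lambda(\bar\tau)$. Given $X$, the variable $\theta^t\Lambda(Y(t))$ is exponential with rate $\lambda=\lambda(X)$. Put $m_t(u)=m(\Lambda^{-1}(u/\theta^t))$. Both $m_t$ are supported in $[0,\bar u]$, and

$$\Upsilon_n=\lambda\,\mathcal L(m_1-m_0)(\lambda).$$

On $[0,\Lambda(\bar\tau)]$ we have $m_0\ge m_1$, and a change of variables bounds the integral of $m_0-m_1$ by $\bar\tau\Lambda(\bar\tau)\rho$. The remaining interval has length $\Lambda(\bar\tau)\rho$. Hence $\|m_0-m_1\|_1\le C\rho$.

*Step 1: cancel the effect below the horizon.* Let $d=\lceil\log n\rceil$ and $u_*=\bar u/d^2$. Let $\mathsf P_j$ be the Legendre polynomials transferred to $[u_*,\bar u]$. Define

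$$q=1_{(u_*,\bar u]}\sum_{j=0}^d\frac{2j+1}{\bar u-u_*}\Big(\int_0^{\bar u}(m_0-m_1)\mathsf P_j\Big)\mathsf P_j .$$

By orthogonality, $q$ and $m_0-m_1$ have the same moments through order $d$.

The standard Legendre polynomial of degree $j$ is bounded by one on $[-1,1]$ and by $(|x|+\sqrt{x^2-1})^j$ outside it. Since $u_*=\bar u/d^2$, it follows that $|\mathsf P_j|\le C$ on $[0,\bar u]$ for $j\le d$. So $\|q\|_\infty\le Cd^2\rho$. A polynomial of degree $d$ has at most $d$ monotone pieces, whence $\|q\|_{BV}\le Cd^3\rho$. Taylor's theorem for $e^{-\lambda u}$ gives

$$\sup_{[a,b]}|\mathcal L(m_1-m_0+q)|\le Cd^2\frac{(b\bar u)^{d+1}}{(d+1)!}=o(1/n). \tag{C.4}$$

Let $r^-=q/m_1$ on $(u_*,\bar u]$ and $r^-=0$ elsewhere. On this interval, $m_1$ is increasing and at least $y_n=\Lambda^{-1}(\Lambda(\bar\tau)/d^2)$. By Assumption 4.1(iii), both $y_n$ and $G_n=G([0,y_n])$ are at least $(\log n)^{-C}$. Therefore $\|r^-\|_{BV}\le\rho(\log n)^C$.

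*Step 2: restore the mass beyond the horizon.* Since $c>c_*$, we can choose $\gamma\in(0,1/2)$ with

$$2\sqrt{\kappa\Lambda(\bar\tau)(1/2+\gamma)}<c.$$

Set $L=(1/2+\gamma)\log n$. The entire function $\Phi(z)=e^{z\bar u}\mathcal Lr^-(z)$ satisfies $|\Phi(z)|\le\|r^-\|_1e^{\bar u|z|}$. After rescaling, Lemma C.3 gives $\psi$ such that, for some $c'>0$ and all large $n$,

$$\|\psi\|_{BV}\le e^{-c'\sqrt{\log n}},\qquad\sup_{[a,b]}|\Phi-\mathcal L\psi|\le n^{-1/2-\gamma}.$$

Put $r(u)=r^-(u)-\psi(u-\bar u)1\{u>\bar u\}$. Then

$$m_1r=q,\qquad \mathcal Lr(\lambda)=e^{-\lambda\bar u}\{\Phi(\lambda)-\mathcal L\psi(\lambda)\}.$$

The function $r_n(y)=r(\theta\Lambda(y))$ vanishes on $[0,y_n]$. Its $BV$ norm decays faster than every power of $1/\log n$, and is therefore $o(G_n)$. The first term in (C.1) is $|\lambda\mathcal Lr(\lambda)|=O(n^{-1/2-\gamma})$. The second is $o(1/n)$ by (C.4). The total variation condition holds because $\theta_n\to1$. Lemma C.1 completes the proof. ∎

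### C.5 Proof of Theorem 5, part 2

Let $H_P(y,x,t)=P(\delta=1,Q\le y,X\le x,T=t)$, and let $\hat H_n$ be its empirical version. Consider the grid

$$y\in\{0,1/n,2/n,\dots,n,\infty\},\qquad x\in\{a+(b-a)j/n:0\le j\le n\},\qquad t\in\{0,1\}.$$

Reject if, for every $P\in\mathcal S(V)$ satisfying $H_0^{hom}$, the maximum of $|\hat H_n-H_P|$ on the grid exceeds $n^{-1/2}\log n$. By Hoeffding's inequality and a union bound, the true DGP is within this distance with probability tending uniformly to one. The size therefore tends to zero.

Suppose that the power against $P_{\theta_n}$ does not tend to one, and write $\theta=\theta_n$. Along a subsequence, there are then null DGPs $P=P_n$ within $2n^{-1/2}\log n$ of $P_\theta$ on the grid. The function $H_{P_\theta}$ changes by $O(1/n)$ between neighboring grid points. By monotonicity,

$$\|H_P-H_{P_\theta}\|_\infty\le Cn^{-1/2}\log n. \tag{C.5}$$

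We derive a contradiction. Let $g_t$ be the observation probabilities under $P$, and let $\Upsilon\in[-\bar\tau,\bar\tau]$ be its constant effect. Write $\approx$ for equality up to an error of at most $n^{-1/2+o(1)}$, uniformly on $[a,b]$.

*Step 1: approximate moment equations.* Put $\psi_t(u)=(g/g_t)(u/\theta^t)\in[0,V]$. In this design, $m_t(u)=\theta^{-t}u1\{u\le\theta^t\bar\tau\}$.

For $f=1$ or $f=m$, consider the expectation of

$$2\delta\,\frac{f(Q)}{g_t(Q)}\,1\{T=t,X\le x\}.$$

Under $P$, it equals $\mathbb E_P[f(Y(t))1\{X\le x\}]$. Since $\|f/g_t\|_{BV}\le C$, (C.5) shows that its value under $P_\theta$ differs by $O(n^{-1/2}\log n)$. Hence the functions of $x$

$$\int_a^x\{\lambda\mathcal L\psi_t(\lambda)-1\}\,d\lambda,\qquad\int_a^x\{\lambda\mathcal L(m_1\psi_1-m_0\psi_0)(\lambda)-\Upsilon\}\,d\lambda$$

are uniformly $O(n^{-1/2}\log n)$.

Their derivatives of each fixed order are bounded uniformly in $n$. The interpolation inequality on a compact interval states that, for $0<j<r$,

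$$\|f^{(j)}\|_\infty\le C_r\big(\|f\|_\infty+\|f\|_\infty^{1-j/r}\|f^{(r)}\|_\infty^{j/r}\big).$$

Applying it with $j=1,2$ and arbitrarily large fixed $r$ gives

$$\mathcal L(u\psi_t)\approx\lambda^{-2},\qquad\mathcal L(m_1\psi_1-m_0\psi_0)\approx\Upsilon/\lambda. \tag{C.6}$$

*Step 2: the constant effect is negligible.* Take the $d$th forward difference of the second relation at $a$, with step $\eta=(b-a)/d$. The function $m_1\psi_1-m_0\psi_0$ is bounded and supported in $[0,2\bar\tau]$. The difference of the left side is thus at most $C(2\bar\tau\eta)^d$ in absolute value. That of $1/\lambda$ is at least $d!\,\eta^d/b^{d+1}$. Since $d!\,\eta^d\ge\{(b-a)/e\}^d$,

$$|\Upsilon|\le C^d\{1/d!+n^{-1/2+o(1)}\}.$$

Choosing $d=\lceil\log n/\sqrt{\log\log n}\,\rceil$ gives $\Upsilon\approx0$. The relations (C.6) now combine to give

$$\frac{1-1/\theta}{\lambda^2}\approx\Gamma(\lambda):=\int_{\bar\tau}^\infty u\big[\psi_0(u)-\theta^{-1}\psi_1(u)1\{u>\theta\bar\tau\}\big]e^{-\lambda u}du. \tag{C.7}$$

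*Step 3: a functional that separates the two sides.* Choose $\gamma\in(0,1/2)$ with $2\sqrt{\kappa\bar\tau(1/2-\gamma)}>c$, and set $L=(1/2-\gamma)\log n$. With the nodes of Lemma C.2, define

$$\mathcal J(f)=\sum_j\frac{e^{\bar\tau\lambda_j}f(\lambda_j)}{\lambda_j^2B'(\lambda_j)}.$$

That lemma gives $|\mathcal J(f)|\le L^Ce^L\sup_{[a,b]}|f|$. Applying $\mathcal J$ to (C.7) therefore yields

$$(1-1/\theta)\,\mathcal J(\lambda^{-2})=\mathcal J(\Gamma)+o(1). \tag{C.8}$$

The number $\mathcal J(\Gamma)$ is the sum of the residues of $e^{\bar\tau z}\Gamma(z)/\{z^2B(z)\}$ in the half-plane $\operatorname{Re}z>1/L$. On the closure of this half-plane, $|e^{\bar\tau z}\Gamma(z)|\le CL^2$. On its boundary, $|1/B|\le(1+C/L)^N\le C$, and $B\to1$ at infinity. Moving the contour to the boundary gives

$$|\mathcal J(\Gamma)|\le CL^2\int_{-\infty}^\infty\frac{d\omega}{L^{-2}+\omega^2}\le CL^3 .$$

Next, $\mathcal J(\lambda^{-2})$ is the sum of all residues of $e^{\bar\tau z}/\{z^4B(z)\}$ except the one at zero. Cauchy's estimate on $|z|=1/L$ bounds the residue at zero by $CL^3$.

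Put $\sigma=2\sum_j\lambda_j=\kappa L+O(1)$. For $|z|>b$,

$$\frac1{B(z)}=\exp\Big\{2\sum_j\operatorname{artanh}(\lambda_j/z)\Big\}.$$

The power series of $\operatorname{artanh}$ has nonnegative coefficients, so the coefficient of $z^{-l}$ in $1/B$ is at least $\sigma^l/l!$. The sum of all residues is the coefficient of $1/z$ in the Laurent expansion for $|z|>b$. It is therefore at least

$$\sum_{l\ge0}\frac{\sigma^l\,\bar\tau^{\,l+3}}{l!\,(l+3)!}\ge L^{-C}e^{2\sqrt{\kappa\bar\tau L}},$$

where we kept the term $l=\lfloor\sqrt{\sigma\bar\tau}\rfloor$ and used Stirling's formula.

Substituting these bounds in (C.8) gives

$$1-1/\theta_n\le(\log n)^C\exp\Big\{-2\sqrt{\kappa\bar\tau(1/2-\gamma)\log n}\Big\}.$$

By hypothesis, the left side is at least $\tfrac12\exp(-c\sqrt{\log n})$. For large $n$, this contradicts the choice of $\gamma$. ∎
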